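# On the depth of the Kolmogorov random strings for observers of equal strength

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moser proved that the set $R_{K,\epsilon}=\{x:K(x)\ge\epsilon|x|\}$ is deep when polynomial-time compression competes against decompression with no feasible time bound. We show that, for small thresholds, the second observer can also run in polynomial time. For every optimal machine there is $\epsilon_0>0$ such that $R_{K,\epsilon}$ is almost everywhere monotone-Poly-deep for all computable $0<\epsilon<\epsilon_0$. No complexity assumption is used, and for suitable plain machines $\epsilon_0$ is arbitrarily close to 1.

For every optimal machine and every $0<\epsilon\le1$, we obtain the same conclusion assuming prBPP = prP. In that generality we also show, unconditionally, that a $\Sigma_2^p$ oracle lets the second observer save $i^{\epsilon-o(1)}$ program bits on the first $i$ bits of the set. The exponent is optimal.

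## 1 Introduction

A sequence is deep in the sense of Bennett [4] when its regularities take a long computation to uncover: whatever compression has been found, more time yields a better one. Bennett compared computable time bounds with Kolmogorov complexity. Lathrop and Lutz [10] compared computable time bounds with each other, and feasible versions were developed in [2, 8, 12, 13].

Moser [12] built a family of such notions on the monotone compressors of Buhrman and Longpré [7]. Each is a contest between two classes of observers. In the central notion, monotone-Poly-depth, both observers compress and decompress in polynomial time. For this notion, [12] gives a sequence, constructed by diagonalization, on which the second observer wins infinitely often.

The two natural examples in [12] concern contests between unequal classes. The set of Levin random strings separates linear from polynomial time. It lies in E, so it is not monotone-Poly-deep. The set $R_{K,\epsilon}$ of Kolmogorov random strings is shown to be bm-Poly-deep for $0<\epsilon<1$ [12, Theorem 6.1]. There the winning observer decodes the halting probability. It has neither a compressor nor a feasible time bound.

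Other work does not supply an efficient second observer either. Buhrman, Fortnow, Koucký and Loff [6] showed that, for plain complexity and threshold $|x|$, no computable time bound allows the characteristic sequence of the random strings to be compressed by more than a constant factor. Bienvenu and Porter [5] proved Bennett depth for members of deep $\Pi^0_1$ classes, including sequences that code large sets of random strings. Moser [13] proved EXP-complete sets deep for polylogarithmic against quasipolynomial time. We know of no earlier natural example of almost everywhere (a.e.) monotone-Poly-depth.

Our main result is that $R_{K,\epsilon}$ is such an example, for every optimal machine and every computable $\epsilon$ below a positive constant that depends on the machine (Theorem 5.1). For suitable plain machines the constant is as close to 1 as desired (Theorem 5.2).

Two further results cover every optimal machine and every real $0<\epsilon\le 1$. Polynomial time with a $\Sigma_2^p$ oracle suffices for the second observer, and it wins by a polynomial margin (Theorem 6.1). This strengthens [12, Theorem 6.1] unconditionally over its whole range. If prBPP = prP, then $R_{K,\epsilon}$ is a.e. monotone-Poly-deep (Theorem 6.2). We do not know whether this last statement holds without the assumption.

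The obvious way to defeat an observer is to give a short description to a string that it expects to be random. But its expectations depend on all earlier bits, and these change, as the machine discovers short programs, more often than we can afford to respond. We therefore respond only once every $d$ changes, by making $r$ strings nonrandom. These strings form a checksum of the current approximation, chosen against all possible $d$ further changes at once. At length $n$ the checksum is worth about $rn$ bits. Guessing the last $d$ changes costs only about $\epsilon dn$ bits, since they lie among at most $2^{\epsilon n+1}$ nonrandom strings. The affordable ratio $r/d$ depends only on the machine.

Several ingredients are borrowed. Lemmas 3.1 and 3.2 are variants of the correspondence between compressors and martingales in [7]; their proofs are in the appendix. Section 4 adapts the lower bound of [6] to the threshold $\epsilon|x|$. The checksum is selected by greedy vector balancing [1]. Section 6 uses the known methods of computing martingales by sampling [14] and by approximate counting (see [9]).

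## 2 Preliminaries

The empty string is $\lambda$, the prefix relation is $\sqsubseteq$, and $S[1..i]$ consists of the first $i$ bits of $S$. Logarithms are binary. "Almost every" means all but finitely many.

A language is identified with its characteristic sequence in length-lexicographic order. The first $N_n=2^{n+1}-1$ bits thus cover the strings of length at most $n$. Reading a string $w$ as the beginning of a characteristic sequence, we write $Z(w)$ for the set of strings whose bit in $w$ is 0.

Fix an optimal machine $U$, either plain or prefix-free, and let $K(x)=\min\{|q|:U(q)=x\}$. Optimal means that no machine of the same kind lowers $K$ by more than an additive constant [11]. For $0<\epsilon\le1$ put
$$R=R_{K,\epsilon}=\{x:K(x)\ge\epsilon|x|\},\qquad R_n=R[1..N_n].$$
Counting programs gives $|Z(R_n)|<2^{\epsilon n+1}$. If $\epsilon$ is a computable real, the map $n\mapsto\lceil\epsilon n\rceil$ is computable.

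A *semimeasure* is a function $\nu:\{0,1\}^*\to\mathbb Q_{\ge0}$ with $\nu(\lambda)\le1$ and $\nu(w0)+\nu(w1)\le\nu(w)$. It is a *measure* if these are equalities, and *polynomial* if it is exactly computable in polynomial time. A *predictor* is a positive measure $\mu$ whose ratios $\mu(wb)/\mu(w)$ are dyadic. A polynomial predictor has only polynomial time to write its values, so for some constant $c\ge1$,
$$\mu(w)\ge2^{-(|w|+2)^c}.\tag{1}$$
For a set $E$ of strings of equal length, $\mu(E)$ is the sum of their values, and $\mu(E\mid w)=\mu(\{v\in E:w\sqsubseteq v\})/\mu(w)$.

Let $\nu$ be a semimeasure and $\mu$ a positive measure. The semimeasure $\nu\triangleright_\tau\mu$ switches from $\nu$ to $\mu$ after $\tau$ bits. Its value is $\nu(w)$ if $|w|\le\tau$, and $\nu(w[1..\tau])\mu(w)/\mu(w[1..\tau])$ otherwise. Put
$$\nu\triangleright\mu=\sum_{\tau\ge1}\frac{\nu\triangleright_\tau\mu}{\tau(\tau+1)}.$$
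This is polynomial when $\nu$ and $\mu$ are, because $(\nu\triangleright_\tau\mu)(w)=\nu(w)$ for all $\tau\ge|w|$.

We use two facts about the acceptance probability $P$ of a randomized polynomial-time algorithm. In both, $m$ is given in unary.

- **(F1)** If the algorithm has oracle $O$, a rational $\hat P$ with $P\le\hat P\le(1+1/m)P$ is computable in deterministic polynomial time with an oracle in $\Sigma_2^{p,O}$. This is the relativized form of Stockmeyer's theorem [15].
- **(F2)** If the algorithm has no oracle and the promise classes prBPP and prP coincide, then $P$ is computable within additive error $1/m$ in deterministic polynomial time. Indeed, comparing $P$ with a threshold up to that error is a prBPP problem.

## 3 Polynomial depth

The next two definitions are from [12]. Time bounds are nondecreasing, and Poly is the family of polynomial time bounds.

**Definition 3.1** *Let $\Delta$ be a family of time bounds. A $\Delta$-compression of a sequence $S$ consists of machines $C,D$ and a sequence $p$ such that, for some $t\in\Delta$:*

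1. *For all $j$, $D(p[1..j])$ prints $S[1..i_{D,j}]$ within $t(i_{D,j}+j)$ steps, where $i_{D,j}$ is nondecreasing in $j$.*
2. *For all $i$, $C(S[1..i])$ prints within $t(i)$ steps a list that contains a prefix $q$ of $p$ with $D(q)\sqsupseteq S[1..i]$.*

All compressions obey a common cap $i_{D,j}\le\mathrm{MD}(j)$, for which [12] suggests $2^{2^{2^j}}$. We assume only that $\mathrm{MD}(j)\ge2^j$. The number of program bits spent on $S[1..i]$ is
$$j_D(i)=\min\{j:i_{D,j}\ge i\}.$$

**Definition 3.2** *$S$ is a.e. $(\Delta,\Delta')$-deep if, for each $\Delta$-compression $(C,D,p)$ of $S$ and each $a>0$, some $\Delta'$-compression $(C',D',p')$ of $S$ satisfies*
$$i_{D',j}-i_{D,j}\ge a\log i_{D',j}\quad\text{for almost every }j.\tag{2}$$

Monotone-Poly-depth is the case $\Delta=\Delta'=\mathrm{Poly}$. It implies bm-Poly-depth, where the second observer may use any recursive time bound and needs no compressor. We write $\mathrm{Poly}^O$ when the machines have oracle $O$. All lemmas of this section hold relative to any oracle.

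**Lemma 3.1** *Let $(C,D,p)$ be a Poly-compression of $S$ with $i_{D,j}$ bounded by a polynomial in $j$. Then some polynomial predictor $\mu$ satisfies $\mu(S[1..i])\ge2^{-j_D(i)-1}$ for all $i$.*

**Lemma 3.2** *For every polynomial semimeasure $\nu$ and every sequence $S$, there is a Poly-compression $(C',D',p')$ of $S$ such that, for $i\ge1$ and $0\le m\le i$,*
$$j_{D'}(i+m)\le-\log\nu(S[1..i])+m+4\log i+O(1).$$

Say that $\nu$ has *advantage* $A(i)$ over $\mu$ on $S$ if $\nu(S[1..i])\ge2^{A(i)}\mu(S[1..i])$ for almost every $i$. In that case the two lemmas give, for almost every $i$ and all $0\le m\le i$,
$$j_{D'}(i+m)\le j_D(i)-A(i)+m+5\log i.\tag{3}$$

**Lemma 3.3** *If $A(i)=(2a+6)\log i$, then (2) holds, and $j_{D'}(i)\le j_D(i)-a\log i$ for almost every $i$.*

*Proof.* The second claim follows from (3) with $m=0$. For the first, let $j$ be large, $i=i_{D,j}$ and $i'=i_{D',j}$. Since $j_D(i)\le j$, taking $m=\lceil2a\log i\rceil$ gives $i'-i\ge2a\log i$. This suffices when $i'\le i^2$. Otherwise $i'-i\ge i'-\sqrt{i'}\ge a\log i'$. □

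The last lemma lets us treat one string length at a time. For a rational $0<\gamma<1$, write $T_n=2^{\lfloor\gamma n\rfloor}$.

**Lemma 3.4** *Let $\mu$ be a polynomial predictor. For $n\ge1$ let $\nu_n$ be a semimeasure on the strings of length at most $N_n$. Suppose that $\nu_n$ agrees with $\mu$ up to length $T_n$ and is computable, uniformly in $n$, in time $2^{O(n)}$. Then some polynomial semimeasure $\nu$ satisfies, whenever $|w|\ge N_n$,*
$$\frac{\nu(w)}{\mu(w)}\ge\frac1{n(n+1)}\cdot\frac{\nu_n(w[1..N_n])}{\mu(w[1..N_n])}.$$

*Proof.* Take $\nu=\sum_n(\nu_n\triangleright_{N_n}\mu)/(n(n+1))$. On input $w$, the semimeasures with $T_n\ge|w|$ all have value $\mu(w)$. The others have $n=O(\log|w|)$, so they can be evaluated in polynomial time. □

## 4 Basic properties of the set of random strings

We first record how many strings a computable process can make nonrandom. Let $z_k=|\{x:K(x)<k\}|$.

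**Lemma 4.1** *For every partial computable function $\phi$ there is $0<\delta\le1$ such that $K(\phi(k,s))<k$ whenever $1\le s\le\delta z_k$ and $\phi(k,s)$ is defined.*

*Proof.* In the plain case, describe $\phi(k,s)$ by $1^b0u$, where $u$ is the $s$th string of length $k-2b$. This determines $k$ and $s$. Hence $K(\phi(k,s))\le k-b+O(1)$ for $s\le2^{k-2b}$, with a constant independent of $b$. Fix a large $b$ and use $z_k<2^k$.

In the prefix-free case use $1^b0k^*u$, where $k^*$ is a shortest program for $k$ and $|u|=k-|k^*|-2b$. The decoder knows the length of $u$ before reading it. The same bound follows for $s\le2^{k-K(k)-2b}$. Moreover, $z_k$ is lower semicomputable and $\sum_kz_k2^{-k}=\sum_x2^{-K(x)}\le1$. The coding theorem [11] therefore gives $z_k=O(2^{k-K(k)})$. □

Our quantitative bounds use the function
$$\ell(i)=\begin{cases}i^\epsilon\log i&\text{if $U$ is plain and $\epsilon<1$ is computable,}\\ i^\epsilon/\log^5i&\text{otherwise.}\end{cases}$$

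We also fix rationals $\rho_n$ such that, for large $n$, at most $\rho_n2^n$ strings of length $n$ are nonrandom. If $\epsilon<1$, take $\rho_n=2^{-\lfloor\alpha n\rfloor}$ for a rational $0<\alpha<1-\epsilon$. If $\epsilon=1$, a constant below 1 works. For prefix-free $U$, Kraft's inequality allows $1/2$. For plain $U$, there is a constant $b\ge1$ such that $2^{n-b}$ of the $2^n-1$ programs shorter than $n$ print the strings of length $n-b$.

For $X\subseteq\{0,1\}^n$ let
$$E_n(X)=\{w\in\{0,1\}^{N_n}:\ X\subseteq Z(w),\ |Z(w)\cap\{0,1\}^n|\le\rho_n2^n\}.$$
Each $w\in E_n(X)$ lies in $E_n(X\cup\{x\})$ for at most $\rho_n2^n$ strings $x$ of length $n$. So for any nonnegative weights $Q$ on $\{0,1\}^{N_n}$,
$$\min_{x\in\{0,1\}^n}Q(E_n(X\cup\{x\}))\le\rho_n\,Q(E_n(X)).\tag{4}$$

**Lemma 4.2** *Let $x_{n,s}\in\{0,1\}^n$, for $1\le s\le2^n$, be computable from $(n,s)$. There are integers $m_n\le2^n$ with $m_n\log(1/\rho_n)=\Omega(\ell(N_n))$ such that $R_n\in E_n(\{x_{n,1},\dots,x_{n,m_n}\})$ for almost every $n$.*

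*Proof.* Self-delimiting codes for $n$ and for the length of $s$ give $K(x_{n,s})\le\log s+4\log n+O(1)$. Thus $m_n=\lfloor2^{\epsilon n}/n^5\rfloor$ settles the second case in the definition of $\ell$.

In the first case, let $n_k$ be the least $n$ with $\lceil\epsilon n\rceil=k$. Apply Lemma 4.1 to each of the functions $(k,s)\mapsto x_{n_k+l,s}$ with $0\le l<\lceil1/\epsilon\rceil$. Since $z_k\ge2^{k-O(1)}$ for plain complexity, we can take $m_n=\Omega(2^{\epsilon n})$. Also $\log(1/\rho_n)=\Omega(n)$. □

**Lemma 4.3** *Let $Q_n$ be nonnegative rational weights on $\{0,1\}^{N_n}$, of total mass at most 1 and computable uniformly in $n$. Then $Q_n(R_n)\le2^{-\Omega(\ell(N_n))}$.*

*Proof.* Choose $x_{n,1},x_{n,2},\dots$ successively as minimizers in (4). By Lemma 4.2, $Q_n(R_n)\le\rho_n^{m_n}$ for almost every $n$. □

**Theorem 4.1** *Let $D$ and $p$ satisfy condition 1 of Definition 3.1 for $R$, with a computable time bound and possibly a computable oracle, and suppose $i_{D,j}\to\infty$. Then $j=\Omega(\ell(i_{D,j}))$. On the other hand, some Poly-compression of $R$ spends only $O(i^\epsilon\log i)$ bits on $R[1..i]$.*

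*Proof.* Let $t$ be the time bound. Define $Q_n$ by the following experiment. Choose a length in $\{0,\dots,N_n\}$ and a string of that length, both uniformly. Run $D$ on it for $t(2N_{n+1})$ steps, and keep the first $N_n$ output bits if they exist.

Suppose $N_n\le i_{D,j}<N_{n+1}$. If $j>N_n$ the claim is clear. Otherwise $Q_n(R_n)\ge2^{-j-n-1}$, and Lemma 4.3 applies.

For the upper bound, apply Lemma 3.2 to Laplace's measure $\nu(w)=\big((|w|+1)\binom{|w|}{|Z(w)|}\big)^{-1}$, using $|Z(R[1..i])|=O(i^\epsilon)$. □

In particular, Lemma 3.1 applies to every $\mathrm{Poly}^O$-compression of $R$ with $O$ computable.

## 5 The set of Kolmogorov random strings is Poly-deep for small thresholds

**Theorem 5.1** *For every optimal machine $U$, plain or prefix-free, there is $\epsilon_0>0$ such that $R_{K,\epsilon}$ is a.e. monotone-Poly-deep for every computable $0<\epsilon<\epsilon_0$. The compression witnessing (2) can also be chosen to satisfy $j_{D'}(i)\le j_D(i)-a\log i$ for almost every $i$.*

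*Proof.* Given an integer $d$, write $v\preceq w$ if $w$ results from $v$ by changing at most $d$ ones to zeros. For a tuple $X$, the notation $X\subseteq Z(w)$ means that all its entries lie in $Z(w)$. The first step shows that $R$ contains checksums of its own close approximations.

**Lemma 5.1** *There is $0<\delta\le1$, depending only on $U$, with the following property. Let $\epsilon$ be computable, and let $r,d$ be positive integers with $r<\delta d$. Let $F$ be a computable map that sends each $v\in\{0,1\}^{N_n}$, for every $n$, to an $r$-tuple of strings of length $n$. Then, for all $n$ in an infinite set with bounded gaps, some $v\preceq R_n$ satisfies $F(v)\subseteq Z(R_n)$.*

To prove the lemma, let a *task* consist of positive integers $r,d$ and two programs, intended to compute $n\mapsto\lceil\epsilon n\rceil$ and $F$. Enumerate the tasks effectively, each infinitely often. Assign $k\ge1$ to the task whose number is the exponent of 2 in $k$.

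We define one partial computable function $\phi$ for all tasks. For $s\ge0$ and $1\le l\le r$, compute $\phi(k,sr+l)$ from the task of $k$ as follows.

1. Find the least $n$ with $\lceil\epsilon n\rceil=k$.
2. Enumerate the strings $x$ with $|x|\le n$ and $K(x)<\lceil\epsilon|x|\rceil$ until $sd$ distinct strings have appeared.
3. Let $v_s\in\{0,1\}^{N_n}$ have zeros exactly at these strings, and output entry $l$ of $F(v_s)$.

Let $\delta$ be given by Lemma 4.1 for $\phi$. It does not depend on the task.

Now fix a task as in the statement, and one of its numbers. The integers $k$ assigned to that number form an arithmetic progression, so the corresponding lengths $n$ have bounded gaps. For such $k$ and $n$, put $s=\lfloor|Z(R_n)|/d\rfloor$. Then $v_s$ is defined and $v_s\preceq R_n$. Since $|Z(R_n)|\le z_k$ and $z_k\to\infty$, for large $k$ we have
$$sr+r\le(r/d)z_k+r\le\delta z_k.$$
So each entry of $F(v_s)$ has complexity below $k=\lceil\epsilon n\rceil$ and belongs to $Z(R_n)$. This proves the lemma. □

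Set $\epsilon_0=\delta$. Fix a computable $0<\epsilon<\delta$, a Poly-compression of $R$, and $a>0$. Let $\mu$ be the predictor from Lemma 3.1. Choose a rational $\beta$ and positive integers $r,d$ with
$$\epsilon<\beta<r/d<\delta,\qquad r-\beta d\ge2a+9.\tag{5}$$
The second condition is met by multiplying $r$ and $d$ by a large integer.

For a length $n$ put
$$N=N_n,\quad M=2^{\lfloor\beta n\rfloor},\quad B=(N+2)^{2d},\quad G=\frac{(2^{n-1}/d)^r}{M^d},\quad L=2B^6G^4.$$
All these numbers are $2^{O(n)}$. We consider only $n$ large enough that $G\ge1$ and $2^{\epsilon n+1}\le M\le2^{n-1}$.

Call $w\in\{0,1\}^N$ *sparse* if $|Z(w)|<M$. Then $R_n$ is sparse, and a sparse $w$ has at most $M^d$ strings $v\preceq w$. Any string of length at most $N$ has at most $B$ strings within Hamming distance $d$.

*Smoothing.* Draw $d$ independent integers $s\ge0$, each with probability $1/((s+1)(s+2))$. Flip the bits of a string $v$ at these positions in turn, ignoring position 0 and positions beyond $|v|$. Let $\mu_1(v)$ be the expected value of $\mu$ at the resulting string. Obtain $\mu_2$ from $\mu_1$ in the same way. Both are positive polynomial measures.

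If $|v|\le N$, each string within distance $d$ of $v$ arises with probability at least $1/B$. Consequently
$$\sum_{w:\,v\preceq w}\mu(w)\le B\mu_1(v),\qquad\text{and}\qquad\mu_1(v)\le B\mu_2(w)\ \text{ whenever }v\preceq w.\tag{6}$$

*Clusters.* The *stem* of $v\in\{0,1\}^N$ is its longest prefix $g$ with $\mu_1(g)\ge L\mu_1(v)$, if such a prefix exists. A stem is a proper prefix because $L>1$. Let $\Gamma(g)$ be the set of sparse strings with stem $g$. These sets are pairwise disjoint. If $v\in\Gamma(g)$ and $b$ is the bit of $v$ following $g$, then
$$\mu_1(gb)/L<\mu_1(v)\le\mu_1(g)/L.\tag{7}$$
At each length, fewer than $L$ extensions of $gb$ have $\mu_1$-value above $\mu_1(gb)/L$. Hence $|\Gamma(g)|\le2L$. Moreover, $\Gamma(g)$ can be listed in time $2^{O(n)}$ by growing these extensions one bit at a time.

We can now choose the checksum.

**Lemma 5.2** *There is a map $F$ as in Lemma 5.1, computable in time $2^{O(n)}$, with the following property for all large $n$. For $|u|<N$, let $W(u)$ be the set of sparse $w\sqsupseteq u$ for which there are $g$ and $v\in\Gamma(g)$ with*
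$$g\preceq u,\qquad\mu_1(g)\le BG\mu(u),\qquad v\preceq w,\qquad F(v)\subseteq Z(w).$$
*Then $W(u)$ can be listed in time $2^{O(n)}$, and $\mu(W(u))\le2\mu(u)/G$.*

We define $F$ on each cluster separately. Outside the clusters, and for small $n$, its value is $(0^n,\dots,0^n)$.

Let $v\in\Gamma(g)$. A *candidate* for $v$ is an $r$-tuple $X$ of strings from $\{0,1\}^n\setminus Z(v)$. To it we attach a vector $y_{v,X}$, indexed by the strings $u$ with $g\preceq u$:
$$y_{v,X}(u)=\mu\big(\{w\text{ sparse}:\ u\sqsubseteq w,\ v\preceq w,\ X\subseteq Z(w)\}\big).$$
By (6) and (7),
$$\|y_{v,X}\|_2\le\|y_{v,X}\|_1\le B\mu_1(g)/L.$$

Let $\bar y_v$ be the mean of $y_{v,X}$ over all candidates. The entries of a uniform candidate are independent, and each ranges over at least $2^{n-1}$ strings. If $v\preceq w$, at most $d$ of those strings lie in $Z(w)$. Therefore
$$\bar y_v(u)\le(d/2^{n-1})^r\,\mu\big(\{w\text{ sparse}:\ u\sqsubseteq w,\ v\preceq w\}\big).\tag{8}$$

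Go through $\Gamma(g)$ in lexicographic order. Let $F(v)$ be the first candidate that minimizes the Euclidean norm of the running sum of the vectors $y_{v,F(v)}-\bar y_v$. For any fixed vector $\xi$,
$$\mathbb E_X\|\xi+y_{v,X}-\bar y_v\|_2^2=\|\xi\|_2^2+\mathbb E_X\|y_{v,X}-\bar y_v\|_2^2\le\|\xi\|_2^2+(B\mu_1(g)/L)^2.$$
There are at most $2L$ steps, so the final sum has norm at most $B\mu_1(g)\sqrt{2/L}$. In each coordinate $u$ this gives
$$\sum_{v\in\Gamma(g)}y_{v,F(v)}(u)\le\sum_{v\in\Gamma(g)}\bar y_v(u)+\frac{\mu_1(g)}{B^2G^2}.\tag{9}$$

Fix $u$, and sum (9) over the at most $B$ strings $g\preceq u$ with $\mu_1(g)\le BG\mu(u)$. The left sides add up to at least $\mu(W(u))$. On the right, apply (8). Since the clusters are disjoint, each sparse $w\sqsupseteq u$ is counted for at most $M^d$ strings $v$. Thus
$$\mu(W(u))\le(d/2^{n-1})^rM^d\mu(u)+B\cdot\frac{BG\mu(u)}{B^2G^2}=\frac{2\mu(u)}G.$$

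The numbers of cluster members, candidates, coordinates and summands are all $2^{O(n)}$, so $F$ is computable in that time. To list $W(u)$, run through the strings $g\preceq u$, then $v\in\Gamma(g)$, then the $w$ with $v\preceq w$. This proves the lemma. □

*The second observer.* Take $c$ from (1) and a rational $0<\gamma<\epsilon/c$. Then $(T_n+2)^c=o(\ell(N))$. For $T_n\le\tau<N$ define
$$\nu_{n,\tau}(u)=\begin{cases}\mu(u)&\text{if }|u|\le\tau,\\[2pt] \frac G2\,\mu\big(\{w\in W(u[1..\tau]):u\sqsubseteq w\}\big)&\text{if }\tau<|u|\le N.\end{cases}$$
By Lemma 5.2 this is a semimeasure computable in time $2^{O(n)}$. Let $\nu_n$ be its average over $\tau$, and let $\nu_n=\mu$ for the finitely many excluded $n$. Lemma 3.4 combines the $\nu_n$ into a polynomial semimeasure $\nu$. The observer we use is
$$\nu^*=\tfrac12\nu+\tfrac12(\mu_2\triangleright\mu).$$

Apply Lemma 5.1 to $F$. Let $n$ be a large length that it provides, with $v\preceq R_n$ and $F(v)\subseteq Z(R_n)$. Both $v$ and $R_n$ are sparse. By (6) and Lemma 4.3,
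$$L\mu_1(v)\le LB\mu_2(R_n)\le2^{-\Omega(\ell(N))}.$$
On the other hand, $\mu_1(v[1..T_n])$ is an average of values of $\mu$, so by (1) it is at least $2^{-(T_n+2)^c}$. Hence $v$ has a stem $g$, of some length $\tau\ge T_n$.

Put $u=R[1..\tau]$, so that $g\preceq u$. Let $i\ge N$. There are two cases.

- If $\mu_1(g)\le BG\mu(u)$, then $R_n\in W(u)$. So $\nu_n(R_n)\ge G\mu(R_n)/(2N)$, and
$$\nu(R[1..i])\ge\frac{G}{2Nn(n+1)}\,\mu(R[1..i]).$$
- If $\mu_1(g)>BG\mu(u)$, then $\mu_2(u)>G\mu(u)$ by (6). So
$$(\mu_2\triangleright\mu)(R[1..i])\ge\frac G{\tau(\tau+1)}\,\mu(R[1..i]).$$

The lengths $n$ have bounded gaps. For almost every $i$ we can therefore choose one with $N_n\le i$ and $n\ge\log i-O(1)$. Then
$$\begin{aligned}
\log\frac{\nu^*(R[1..i])}{\mu(R[1..i])}&\ge\log\frac G{2N^2}&&\text{in both cases}\\
&\ge(r-\beta d-2)n-O(1)&&\text{by the choice of }G\\
&\ge(2a+6)\log i&&\text{by (5).}
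\end{aligned}$$
Lemma 3.3 completes the proof of the theorem. □

The constant $\epsilon_0$ is the share of short descriptions available to $\phi$. A machine can be built to make this share large.

**Theorem 5.2** *For every $0<\epsilon_0<1$ there is an optimal plain machine for which Theorem 5.1 holds with this $\epsilon_0$.*

*Proof.* Fix an optimal plain machine $V$ and a large integer $b$. Set $U(0^bq)=V(q)$, which makes $U$ optimal. For each positive multiple $k$ of $2^b$, let the $s$th string of length $k-1$ that does not begin with $0^b$ be a program for $\phi(k,s)$. Here $\phi$ is the function from Lemma 5.1. All other programs diverge. Since $\phi$ depends effectively on an index for $U$, the recursion theorem justifies this definition.

For these $k$, we have $K(\phi(k,s))<k$ whenever $s\le2^{k-1}(1-2^{-b})$ and $\phi(k,s)$ is defined. Counting programs gives
$$z_k\le2^{k-1}+2^{k-b}+2^{k-2^b}\le2^{k-1}(1+2^{2-b}).$$
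Every task has a number at least $b$, so the proof of Lemma 5.1 needs only these $k$. That lemma therefore holds with $\delta=(1-2^{-b})/(1+2^{2-b})$, which exceeds $\epsilon_0$ for large $b$. □

## 6 Depth for arbitrary thresholds

In this section $U$ is any optimal machine, plain or prefix-free, and $\epsilon$ is any real in $(0,1]$. The second observer conditions the first one on an event $E_n(X)$ that the first considers unlikely.

**Theorem 6.1** *Let $O$ be a computable oracle and $(C,D,p)$ a $\mathrm{Poly}^O$-compression of $R_{K,\epsilon}$. There are $\kappa>0$, an oracle $O'\in\Sigma_2^{p,O}$ and a $\mathrm{Poly}^{O'}$-compression $(C',D',p')$ of $R_{K,\epsilon}$ such that, for almost every $i$ and $j$,*
$$j_{D'}(i)\le j_D(i)-\kappa\,\ell(i),\qquad i_{D',j}-i_{D,j}\ge\kappa\,\ell(i_{D',j}).$$

*Proof.* We first check that conditioning tolerates approximation.

**Lemma 6.1** *Let $\mu$ be a predictor, $E\subseteq\{0,1\}^N$, $\theta>0$, and $h$ a string shorter than $N$. Put $f(w)=\mu(E\mid w)+\theta$, and suppose $f\le\hat f\le(1+1/N)f$. For $w\sqsupseteq h$ with $|w|\le N$ define*
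$$\nu(w)=\mu(w)\,(1+1/N)^{|h|-|w|}\,\hat f(w)/\hat f(h).$$
*Then $\nu(h)=\mu(h)$, and $\nu(w0)+\nu(w1)\le\nu(w)$ for $|w|<N$. If $w\in E$, then $\nu(w)\ge\mu(w)/(6f(h))$.*

Indeed, $\sum_b\mu(wb)f(wb)=\mu(w)f(w)$. Hence $\sum_b\mu(wb)\hat f(wb)\le(1+1/N)\mu(w)\hat f(w)$, which is the semimeasure inequality. For $w\in E$, use $\hat f(w)\ge1$, $\hat f(h)\le2f(h)$ and $(1+1/N)^N<3$. □

Let $\mu$ be given by Lemma 3.1 relative to $O$, and write $N=N_n$. The conditional probabilities of $\mu$ are dyadic, so extensions of $w$ can be sampled exactly. Thus $\mu(E_n(X)\mid w)$ is the acceptance probability of an algorithm with oracle $O$ and running time polynomial in $N$. Let $O'$ be complete for $\Sigma_2^{p,O}$.

Choose $x_{n,1},\dots,x_{n,2^n}$ successively, writing $X_s=\{x_{n,1},\dots,x_{n,s}\}$. At step $s$, minimize the estimate of $\mu(E_n(X_s))$ given by (F1) with $m=N$. By (4),
$$\mu(E_n(X_s))\le\big((1+1/N)\rho_n\big)^s\le3\rho_n^s.$$
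The oracle $O'$ is computable, so Lemma 4.2 gives $R_n\in E_n(X_{m_n})$ for almost every $n$.

Take $c$ from (1) and a rational $0<\gamma<\epsilon/c$. For each $s\le2^n$, follow $\mu$ up to length $T_n$. Above each string $h$ of that length, apply Lemma 6.1 with $E=E_n(X_s)$ and $\theta=\rho_n^s$, computing $\hat f$ by (F1). Let $\nu_n$ be the average of these semimeasures over $s$. It is computable in time $2^{O(n)}$ with oracle $O'$.

For $h=R[1..T_n]$ and $s=m_n$ we have $f(h)\le4\rho_n^{m_n}/\mu(h)$. Hence
$$\begin{aligned}
\log\frac{\nu_n(R_n)}{\mu(R_n)}&\ge m_n\log(1/\rho_n)-(T_n+2)^c-n-O(1)&&\text{by Lemma 6.1 and (1)}\\
&=\Omega(\ell(N_n))&&\text{by Lemma 4.2.}
\end{aligned}$$
Lemma 3.4 now gives advantage $A(i)=\kappa_1\ell(i)$ for some $\kappa_1>0$.

The first inequality of the theorem follows from (3) with $m=0$. For the second, put $i=i_{D,j}$ and $i'=i_{D',j}$. Taking $m=\lfloor A(i)/2\rfloor$ in (3) gives $i'-i\ge m$. If $i'\le2i$, this is $\Omega(\ell(i'))$. Otherwise $i'-i\ge i'/2\ge\ell(i')$ for large $j$. □

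The case $O=\emptyset$ implies [12, Theorem 6.1] and extends it to $\epsilon=1$. It also follows that $R_{K,\epsilon}$ is a.e. deep when both classes of observers are polynomial time with oracles from the polynomial hierarchy.

The saving in program bits cannot be much larger, since the compression in Theorem 4.1 spends only $O(i^\epsilon\log i)$ bits altogether. Thus $\ell(i)$ is optimal up to a polylogarithmic factor. For plain complexity and computable $\epsilon<1$, it is optimal up to a constant factor.

For the logarithmic margin in Definition 3.2, additive estimates are enough.

**Theorem 6.2** *If $\mathrm{prBPP}=\mathrm{prP}$, then $R_{K,\epsilon}$ is a.e. monotone-Poly-deep for every optimal machine and every $0<\epsilon\le1$.*

*Proof.* Fix a Poly-compression of $R$, its predictor $\mu$, and $a>0$. Choose a rational $0<\gamma<\epsilon$ and an integer $b\ge2a+7$. Put $N=N_n$ and $\theta=2^{-bn}$.

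For each $h$ of length $T_n$, choose $n^2$ strings of length $n$ successively, and let $X_s^h$ be the set of the first $s$. At step $s$, minimize an estimate of $P_s=\mu(E_n(X_s^h)\mid h)$ with additive error at most $\theta$. By (F2) this takes time $2^{O(n)}$. By (4), $P_{s+1}\le\rho_nP_s+2\theta$. As $\rho_n$ is eventually bounded away from 1, we get $P_{n^2}=O(\theta)$.

Let $\nu_n$ follow $\mu$ up to length $T_n$. Above each $h$, apply Lemma 6.1 with $E=E_n(X_{n^2}^h)$. To obtain $\hat f(w)$, estimate $\mu(E\mid w)$ within $\theta/(2N)$ and add $\theta+\theta/(2N)$. This again takes time $2^{O(n)}$.

Now let $h=R[1..T_n]$. We describe $h$ by Barzdin's counting argument [3]. The rational $\epsilon'=\min_{1\le m\le n}\lceil\epsilon m\rceil/m$ takes $O(\log n)$ bits, and $\lceil\epsilon'm\rceil=\lceil\epsilon m\rceil$ for all $m\le n$. Given $n$, $\epsilon'$ and $|Z(h)|$, one recovers $h$ by enumerating its zeros.

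Every member of $X_{n^2}^h$ therefore has complexity at most $\gamma n+O(\log n)$, which is below $\epsilon n$ for large $n$. So $R_n\in E_n(X_{n^2}^h)$, and Lemma 6.1 gives
$$\nu_n(R_n)\ge2^{bn-O(1)}\mu(R_n).$$
By Lemma 3.4, some polynomial semimeasure has advantage $(b-1)\log i\ge(2a+6)\log i$. Lemma 3.3 finishes the proof. □

## References

[1] N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, 1992.

[2] L. Antunes, L. Fortnow, D. van Melkebeek, and N. V. Vinodchandran. Computational depth: Concept and applications. *Theor. Comput. Sci.*, 354:391–404, 2006.

[3] J. M. Barzdin. Complexity of programs to determine whether natural numbers not greater than $n$ belong to a recursively enumerable set. *Soviet Math. Dokl.*, 9:1251–1254, 1968.

[4] C. H. Bennett. Logical depth and physical complexity. In *The Universal Turing Machine: A Half-Century Survey*, pages 227–257, 1988.

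[5] L. Bienvenu and C. P. Porter. Bridging computational notions of depth. arXiv:2403.04045, 2024.

[6] H. Buhrman, L. Fortnow, M. Koucký, and B. Loff. Derandomizing from random strings. In *IEEE Conference on Computational Complexity*, pages 58–63, 2010.

[7] H. Buhrman and L. Longpré. Compressibility and resource bounded measure. *SIAM J. Comput.*, 31(3):876–886, 2001.

[8] D. Doty and P. Moser. Feasible depth. In *CiE*, LNCS 4497, pages 228–237, 2007.

[9] J. M. Hitchcock, A. Sekoni, and H. Shafei. Counting martingales for measure and dimension in complexity classes. arXiv:2508.07619, 2025.

[10] J. I. Lathrop and J. H. Lutz. Recursive computational depth. *Inf. Comput.*, 153:139–172, 1999.

[11] M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*. Springer, 1993.

[12] P. Moser. On the polynomial depth of various sets of random strings. *Theor. Comput. Sci.*, 477:96–108, 2013. Theorem numbers refer to arXiv:1012.3548.

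[13] P. Moser. Polylog depth, highness and lowness for E. *Inf. Comput.*, 271:104483, 2020.

[14] K. W. Regan and D. Sivakumar. Probabilistic martingales and BPTIME classes. In *IEEE Conference on Computational Complexity*, 1998.

[15] L. Stockmeyer. On approximation algorithms for #P. *SIAM J. Comput.*, 14(4):849–861, 1985.

## A Appendix

Write $\eta_w=(|w|+2)^{-2}$. The product of $1-\eta_u$ over the prefixes $u$ of any string is at least $\prod_{m\ge2}(1-m^{-2})=1/2$.

**Lemma A.1** *For every polynomial semimeasure $\sigma$ there is a polynomial predictor $\mu\ge\sigma/2$.*

*Proof.* At a string $w$, let $P_b=\sigma(wb)/(\sigma(w0)+\sigma(w1))$, or $1/2$ if the denominator vanishes. Choose $\mu(w0)/\mu(w)$ to be a dyadic rational with $O(\log(|w|+2))$ bits lying strictly between $(1-\eta_w)P_0$ and $(1-\eta_w)P_0+\eta_w$. Then $\mu(wb)/\mu(w)>(1-\eta_w)P_b$ for both bits $b$. Whenever $\sigma(wb)>0$, we have $P_b\ge\sigma(wb)/\sigma(w)$. Multiplying along a string gives the claim. □

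*Proof.* (of Lemma 3.1) By hypothesis, $D$ runs on $p[1..j]$ in time polynomial in $j$. We may therefore give $C$ and $D$ polynomial clocks on all inputs. We may also make $D$ monotone: if $D(qb)$ does not extend the value already assigned to $q$, replace it by that value. Neither change affects $C$ on prefixes of $S$ or $D$ on prefixes of $p$.

Let $[q]$ be the set of sequences that extend $q$. Let $Y(u)$ be the union of the cylinders $[q]$ such that $q$ is a prefix of a string listed by $C(u)$ and $D(q)\sqsupseteq u$. Define $\sigma(w)$ as the uniform measure of $\bigcap_{\lambda\ne u\sqsubseteq w}Y(u)$.

Monotonicity makes $Y(w0)$ and $Y(w1)$ disjoint, so $\sigma$ is a semimeasure. Only polynomially many cylinders are involved, and any two are nested or disjoint. The intersection is thus a union of some of them, and $\sigma$ is polynomial.

For $w=S[1..i]$, the intersection contains $[p[1..j_D(i)]]$. Hence $\sigma(w)\ge2^{-j_D(i)}$, and Lemma A.1 supplies $\mu$. □

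*Proof.* (of Lemma 3.2) Apply Lemma A.1 to $\nu\triangleright\mathbf u$, where $\mathbf u(w)=2^{-|w|}$. This gives a polynomial predictor $\pi$ with
$$\pi(S[1..i+m])\ge\frac{\nu(S[1..i])\,2^{-m}}{2i(i+1)}.\tag{10}$$

We use arithmetic coding with margins. Let $I_\lambda=[0,1]$. Remove a fraction $\eta_w/2$ from each end of $I_w$, and divide the rest into closed intervals $I_{w0},I_{w1}$ in the ratio $\pi(w0):\pi(w1)$. Then $|I_w|\ge\pi(w)/2$. Let $p'$ be a binary expansion of a point $\xi\in\bigcap_iI_{S[1..i]}$. For $w\sqsubseteq S$, this point is at distance at least $\eta_w|I_w|/2$ from both ends of $I_w$.

Let $J_q$ be the closed dyadic interval determined by $q$. On input $q$, the decompressor $D'$ prints the longest $w$ with $|w|\le2^{|q|}$ and $J_q\subseteq I_w$. It finds $w$ bit by bit, in time polynomial in $|w|+|q|$. The output is monotone in $q$ and respects the cap MD. If $q\sqsubseteq p'$, the output is a prefix of $S$, because $\xi\in J_q$ and $\xi$ is interior to every $I_{S[1..i]}$.

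Let $j(w)$ be the least $j$ with $2^{-j}\le\eta_w|I_w|/2$. Then $2^{j(w)}\ge|w|$. For $w\sqsubseteq S$ and $q=p'[1..j(w)]$, the margin gives $J_q\subseteq I_w$, so $D'(q)\sqsupseteq w$.

On input $w$, the compressor $C'$ lists all $q$ of length $j(w)$ with $J_q\subseteq I_w$. There are at most $4/\eta_w$ of them, so it runs in polynomial time. Finally,
$$j(w)\le-\log\pi(w)+2\log(|w|+2)+3,$$
which together with (10) gives the stated bound. □
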